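# A direct proof of the convergence of Probability Collectives with adaptive temperature parameters

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

When several agents with finitely many actions share one reward, optimizing that reward in a distributed way amounts to learning in a partnership game. In Probability Collectives [1], each agent keeps a distribution over its own actions and repeatedly moves it towards a Boltzmann response to the other agents. Smyrnakis and Leslie [2] let every agent adapt its own temperature. They showed that, for step sizes that vanish and have infinite sum, the distributions approach the set of Nash equilibria, which they call the local maxima of the reward.

Their proof shows that the temperatures vanish and then appeals to the convergence of generalised weakened fictitious play, due to Leslie and Collins [3]. That result rests on the theory of Benaïm, Hofbauer and Sorin [4]. The iterates are interpolated to a perturbed solution of a differential inclusion, the limit set is shown to be internally chain transitive, and such sets are identified using Sard's theorem. The first of these steps needs a uniformity lemma, supplied later by Swenson, Kar, Xavier and Leslie [5, Lemma 4.2]. For classical fictitious play there is a direct argument of Monderer and Shapley [6]. It relies on summable errors, and with general step sizes the errors need not be summable.

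In this paper we prove the theorem of [2] directly from the recursion, for any number of agents and all vanishing step sizes with infinite sum. We use no continuous-time dynamics, no chain recurrence and no earlier convergence result. Apart from calculus, the proof needs one textbook fact about fields. Let $U$ be the expected reward and $R$ the total gain available from unilateral deviations. A single crossing argument shows that both $U$ and $U+\lambda R^2$ converge along the iterates, for a small $\lambda>0$. Hence $R$ converges, and its limit can only be zero.

The ingredients have precedents. The ascent inequality is that of [6], with an extra error term. The idea that a nearly monotone sequence cannot keep crossing a non-critical level goes back at least to Nurminskii [7], and also underlies [4, Proposition 3.27] and [8]. The argument with derivations is a folklore proof of Sard's theorem for polynomials, here applied directly to equilibria. Adding a small term to a Lyapunov function is a familiar device in control theory [9]. Our contribution is to combine them into a short, complete proof.

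## 2 Probability Collectives

There are finitely many agents. Agent $i$ has a finite action set $S_i$, and the common reward is $G:\prod_i S_i\to\mathbb R$. Let $Q$ be the compact convex set of profiles $q=(q_i)$, where $q_i$ is a probability distribution on $S_i$. The expected reward is the polynomial
$$U(q)=E_q(G)=\sum_s G(s)\prod_i q_i(s_i).$$
Its partial derivative with respect to $q_i(m)$ is $U_{im}(q)=E_{q_{-i}}(G\mid s_i=m)$. For every $i$ we have $U(q)=\sum_m q_i(m)U_{im}(q)$.

The algorithm of [2] starts from any $q^0\in Q$ and any inverse temperatures $b_i^0>0$. At time $t$, agent $i$ forms the Boltzmann response
$$k_i^t(m)=\frac{\exp\big(b_i^t\,U_{im}(q^t)\big)}{\sum_{y\in S_i}\exp\big(b_i^t\,U_{iy}(q^t)\big)}. \tag{1}$$
All agents then update simultaneously:
$$q_i^{t+1}=(1-\alpha^{t+1})\,q_i^t+\alpha^{t+1}k_i^t, \tag{2}$$
$$b_i^{t+1}=b_i^t+\frac{\gamma\,\big(r_i-H(q_i^t)\big)}{(b_i^t)^2}. \tag{3}$$
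Here $H(q_i)=-\sum_m q_i(m)\ln q_i(m)$ is the entropy, $r_i=|S_i|(1/e+\epsilon)$, and $\epsilon,\gamma>0$ are constants. Rules (2) and (3) are rules (4) and (5) of [2]. The step sizes satisfy
$$\alpha^t\in[0,1],\qquad \alpha^t\to0,\qquad \sum_t\alpha^t=\infty. \tag{4}$$
The last condition is implicit in [2], being part of the definition of generalised weakened fictitious play. It cannot be dropped. If the sum is finite and every $\alpha^t<1$, a strictly dominated action keeps at least the fraction $\prod_t(1-\alpha^t)>0$ of its initial weight.

We measure the gain available from unilateral deviations by
$$R(q)=\sum_i\Big(\max_m U_{im}(q)-U(q)\Big).$$
This function is nonnegative. It is Lipschitz on $Q$, being a sum of maxima of polynomials. Its zeros are exactly the Nash equilibria, the profiles at which no agent can raise $U$ by changing only its own distribution. Since $U(q)$ is the $q_i$-average of the numbers $U_{im}(q)$, at an equilibrium we have
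$$U_{im}(q)=U(q)\quad\text{or}\quad q_i(m)=0,\qquad\text{for every } i \text{ and } m. \tag{5}$$

## 3 Convergence of Probability Collectives

In [2] the local maxima of $G$ are identified with the Nash equilibria of the partnership game, and convergence to the set of these equilibria is what is proved there. We use the term in the same sense.

Under a reading that excludes saddle points of $U$, the statement would be false. Take two agents with two actions each, and reward $1$ if their actions agree and $0$ otherwise. Started from uniform distributions, the algorithm stays there. Yet moving both distributions to $(\frac12+x,\frac12-x)$ raises $U$ by $2x^2$.

**Theorem 1.** *Let the step sizes satisfy (4). For every reward $G$ on a finite action space, every $q^0\in Q$ and all $b_i^0,\epsilon,\gamma>0$, the iterates $q^t$ of (1)–(3) converge to the set of Nash equilibria, that is, their distance from this set tends to zero. Moreover, the expected reward $U(q^t)$ converges.*

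*Proof.* We first show that $U$ increases at rate $R$, up to a vanishing error. Next we show that $U$ takes only countably many values at equilibria. These two facts then give the theorem.

**Step 1: ascent.** Since $-x\ln x\le 1/e$, we have $r_i-H(q_i)\ge\epsilon$. Cubing (3) gives $(b_i^{t+1})^3\ge(b_i^t)^3+3\gamma\epsilon$, so $b_i^t\to\infty$.

Fix $t$, and let $x_{im}=\max_y U_{iy}(q^t)-U_{im}(q^t)\ge 0$. The denominator in (1) is at least its largest term, so $k_i^t(m)\le e^{-b_i^t x_{im}}$. As $xe^{-bx}\le 1/b$ for $b>0$, it follows that
$$\sum_{i,m}\big(k_i^t(m)-q_i^t(m)\big)U_{im}(q^t)=R(q^t)-\sum_{i,m}k_i^t(m)\,x_{im}\ \ge\ R(q^t)-\sum_i\frac{|S_i|}{b_i^t}.$$
The left side is the derivative of $U$ at $q^t$ in the direction $k^t-q^t$, and $q^{t+1}=q^t+\alpha^{t+1}(k^t-q^t)$. Taylor's theorem on $Q$ therefore gives a constant $C\ge0$, independent of $t$, such that
$$U(q^{t+1})-U(q^t)\ \ge\ \alpha^{t+1}\big(R(q^t)-\eta_t\big),\qquad \eta_t=C\alpha^{t+1}+\sum_i\frac{|S_i|}{b_i^t}\longrightarrow 0. \tag{6}$$

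**Step 2: the equilibrium values of $U$ are countable.** A derivation of a field is an additive map $D$ of the field into itself with $D(xy)=x\,Dy+y\,Dx$. In particular $D0=D1=0$. In characteristic zero, a derivation extends to every finitely generated extension field [10, Chapter VIII, §5]. (Adjoin one generator $x$ at a time. If $x$ is transcendental, put $Dx=0$. If it has minimal polynomial $p$, put $Dx=-p^D(x)/p'(x)$, where $p^D$ results from applying $D$ to the coefficients.)

Let $F\subset\mathbb R$ be the countable field generated by the values of $G$. Let $q$ be an equilibrium, and suppose that $c=U(q)$ is transcendental over $F$. Extend the derivation $d/dc$ of $F(c)$ to a derivation $D$ of the field obtained by adjoining the numbers $q_i(m)$. Since $D$ vanishes on the coefficients of $U$, the product rule and (5) give
$$1=Dc=\sum_{i,m}U_{im}(q)\,D\big(q_i(m)\big)=c\sum_i D\Big(\sum_m q_i(m)\Big)=c\sum_i D1=0,$$
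which is absurd. So every equilibrium value is algebraic over $F$, and there are only countably many such numbers.

**Step 3: convergence.** By (2) and the Lipschitz property, there is $K>0$ with $|R(q^{t+1})-R(q^t)|\le K\alpha^{t+1}$ for all $t$. Hence
$$R(q^{t+1})^2-R(q^t)^2\ \ge\ 2R(q^t)\big(R(q^{t+1})-R(q^t)\big)\ \ge\ -2K\alpha^{t+1}R(q^t).$$
Let $W$ be either of the two functions $U$ and $U+R^2/(4K)$. In both cases $W$ is continuous, agrees with $U$ at equilibria, and by (6) satisfies
$$W(q^{t+1})-W(q^t)\ \ge\ \alpha^{t+1}\big(\tfrac12R(q^t)-\eta_t\big). \tag{7}$$

Suppose that the bounded sequence $W(q^t)$ does not converge. By Step 2, some $c$ strictly between its lower and upper limits is not an equilibrium value. There are infinitely many $t$ with
$$W(q^{t+1})<c\le W(q^t),$$
and at these times (7) forces $R(q^t)<2\eta_t$. Along a subsequence of them, $q^t$ converges to some $q\in Q$, and so does $q^{t+1}$ because $\alpha^{t+1}\to0$. Then $R(q)=0$ and $U(q)=W(q)=c$, contrary to the choice of $c$.

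Thus $U(q^t)$ and $U(q^t)+R(q^t)^2/(4K)$ both converge, and so $R(q^t)$ converges. If its limit were positive, summing (6) and using $\sum_t\alpha^t=\infty$ would give $U(q^t)\to\infty$, although $U$ is bounded. Hence $R(q^t)\to0$. Every limit point of $(q^t)$ is therefore a Nash equilibrium, and since $Q$ is compact the theorem follows. □

The proof in [2] takes $\gamma$ small relative to the initial inverse temperatures. No such restriction is needed here.
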